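\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\score}{\nabla\log}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Global convergence of distribution matching distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational score distillation and distribution matching distillation train a generator by descending a reverse KL divergence averaged over noise levels. The gradient is supplied by a critic that learns the score of the generator's own samples. The objective has spurious stationary points, and it has been unknown whether the iteration reaches the target even when the generator is unconstrained. We prove that it then does, for every target with a Lipschitz score and every start with finite relative entropy and second moment, under a dimension-free condition on the noise weighting. Under a log-Sobolev inequality the rate is $O(1/K)$ in the number of steps, and it is exponential for the uniform weighting. With annealing, $\widetilde O(d^{3/2}/(\delta^2\varepsilon))$ steps bring the generator within relative entropy $\varepsilon$ of any distribution on the unit ball blurred with variance $\delta$, with no isoperimetric assumption. All results are in discrete time, and the critic's errors enter additively. The proof rests on an identity that compares the relative scores at different noise levels.
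\end{abstract}

\maketitle

\section{Introduction}

A diffusion model for a distribution $\pi$ on $\R^d$ provides the scores of the blurred laws $\pi_t=\pi*\N(0,tI)$. Drawing one sample takes many evaluations of these scores, so the model is often distilled into a generator that produces a sample at once. Variational score distillation \cite{vsd}, Diff-Instruct \cite{diffinstruct} and distribution matching distillation (DMD) \cite{dmd,dmd2} share one objective for the law $f$ of the generator's output, and one rule for moving an output $x$:
\begin{align}
J(f)&=\int_0^T w(t)\,\KL{f_t}{\pi_t}\dd t,\qquad f_t=f*\N(0,tI), \label{eq:obj}\tag{objective}\\
x&\leftarrow x+\gamma\int_0^T w(t)\,\E_{\xi\sim\N(0,I)}\big[(\score\pi_t-\score f_t)(x+\sqrt t\,\xi)\big]\dd t. \label{eq:ideal}\tag{ideal step}
\end{align}
Here $w$ is a weighting of the noise levels. The diffusion model, called the teacher, supplies $\score\pi_t$. A second network, called the critic, estimates $\score f_t$ from the generator's current output.

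The only minimizer of $J$ is $\pi$. However, $J$ has other stationary points (Section \ref{ex:gauss}), and its use of the reverse divergence is often blamed for lost modes \cite{fdistill}. The critic is also trained on samples that its own earlier errors have moved. This leaves a basic question open: \textbf{does distribution matching converge to the teacher's distribution, and in how many steps?}

{\bf Contributions.} We answer the question for an unconstrained generator, which is the setting in which the rule was derived in \cite{vsd}. Theorem \ref{thm:main} proves global convergence for smooth targets, with an $O(1/K)$ rate under a log-Sobolev inequality. Theorem \ref{thm:exp} gives an exponential rate for the unblurred divergence $\KL{f}{\pi}$. Theorem \ref{thm:anneal} shows that annealed distillation learns every blurred distribution of bounded support in polynomially many steps. To our knowledge these are the first global convergence guarantees for this family of algorithms.

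The results require a condition on $w$, which says roughly that most of the weight lies on variances below the reciprocal of the Lipschitz constant of the score. The condition involves neither the dimension nor the accuracy, and our entropy inequality is false without a condition of this kind (Theorem \ref{thm:sharp}). It excludes the heavy high-noise weightings used for images. We do not treat those weightings, or generators restricted to a parametric family.

{\bf Related work.} The papers \cite{vsd,diffinstruct} identify the minimizer and the gradient of $J$. Later work addresses the tracking of the generator by the critic \cite{dmd2,sgmd} and uses $J$ to train samplers \cite{dikl}. For a single noise level, $J$ is the objective of variational inference with Gaussian mixtures. For that objective Huix et al.\ \cite{huix} prove a descent lemma, which yields stationarity but not optimality. Blob methods \cite{lions,blob} use similar mollified energies and recover a diffusion as the mollifier vanishes, whereas our noise levels stay fixed.

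Our starting point is the analysis of score-based transport \cite{boffi} by Ilin, Sushko and Hu \cite{ish}, which corresponds to putting all the weight at $t=0$. They compute the entropy dissipation of the law that the learned score actually produces, and they absorb the learning error on that same law by Young's inequality. We extend this argument to positive noise levels. To do so we monitor $\KL{f}{\pi}$, although the algorithm descends $J$. Monitoring a second functional is the idea of flow interchange \cite{mms}. The new ingredient is Theorem \ref{thm:identity}, which gives the resulting cross term a sign. It builds on the classical time reversal of Brownian motion \cite{follmer}. We treat the step size as in \cite{korba}, and we pass from Fisher information to weak convergence as in \cite{bcesz}. The annealing path is a blurred version of the dilation path of \cite{chehab}. That such paths can replace isoperimetry is known for Langevin dynamics \cite{guo,cordero}.

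{\bf Organization.} Section \ref{sec:alg} defines the algorithm and the assumptions. Section \ref{sec:conv} contains the convergence theorems and their proofs. Section \ref{sec:ex} works out two examples, and Section \ref{sec:concl} concludes.

\section{Distillation algorithm}\label{sec:alg}

Let $Z\sim f$, let $W$ be an independent standard Brownian motion, and set $Y_t=Z+W_t$, so that $Y_t\sim f_t$. We write $P_tg(x)=\E g(x+W_t)$ and $\pi_t=e^{-V_t}$, with $V=V_0$. For a vector field $g_t$ attached to noise level $t$ we write $\|g_t\|^2=\E|g_t(Y_t)|^2$. All such norms are therefore taken under the generator's own blurred law. The relative score and the weighted relative Fisher information are
\[
h_t=\score f_t-\score\pi_t,\qquad D(f)=\int_0^T w(t)\|h_t\|^2\dd t .
\]

\subsection{Distribution matching with learned scores}

At step $k$ the generator has law $f^k$. The teacher and the critic provide the field
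\[
e^k_t=s^{\mathrm{real}}_t-s^{\mathrm{fake},k}_t,\qquad s^{\mathrm{real}}_t\approx\score\pi_t,\qquad s^{\mathrm{fake},k}_t\approx\score f^k_t .
\]
An unconstrained generator $G$ takes its gradient step in function space, so the algorithm reads as follows.
\begin{quote}
\begin{tabbing}
\qquad\=\kill
for $k=0,\dots,K-1$:\\
\> fit $s^{\mathrm{fake},k}$ by denoising outputs of $G$\\
\> $v^k:=\int_0^T w(t)\,P_te^k_t\dd t$\\
\> $G:=G+\gamma_k\,v^k\circ G$
\end{tabbing}
\end{quote}
In terms of laws,
\begin{equation}\label{eq:dmd}\tag{DMD}
f^{k+1}=(\mathrm{id}+\gamma_kv^k)_\#f^k .
\end{equation}
The fields $e_t$ may be arbitrary, provided that they are jointly measurable, that each grows at most linearly, and that the following two numbers are finite:
\begin{equation}\label{eq:loss}
\Loss=\int_0^T w(t)\|e_t+h_t\|^2\dd t,\qquad \Lambda=\int_0^T w(t)\Lip(P_te_t)\dd t .
\end{equation}
Their values at step $k$ are $\Loss_k$ and $\Lambda_k$.

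\begin{remark}
With an exact teacher, $\Loss$ is the critic's excess denoising loss on its own training distribution. An inexact teacher is allowed, but its error is then also measured on that distribution. Variance-preserving noise is covered too, since multiplying $Y_t$ by a constant does not change $\KL{f_t}{\pi_t}$.
\end{remark}

\subsection{Assumptions}

The following hold unless stated otherwise.
\begin{enumerate}
\item[(A1)] The target has a finite second moment, $V\in C^2$, and $\|\nabla^2V_t\|_{\mathrm{op}}\le\ell_t$ on $\R^d$ for $0\le t\le T$. Here $\ell_t$ is positive and continuous, with maximum $\bar\ell$.
\item[(A2)] The weighting $w$ is a bounded probability density on $(0,T]$. It is \emph{admissible}, meaning that for all measurable $u\ge0$,
\begin{equation}\label{eq:hardy}
\int_0^T w(t)\Big(\int_0^t\ell_\tau u_\tau\dd\tau\Big)^2\dd t\le\frac14\int_0^T w(t)u_t^2\dd t .
\end{equation}
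\item[(A3)] The initial law has a finite second moment and $\KL{f^0}{\pi}<\infty$.
\end{enumerate}

We use three standard facts. The first is Tweedie's pair of formulas
\begin{equation}\label{eq:tweedie}
\E[W_t\mid Y_t]=-t\,\score f_t(Y_t),\qquad \nabla^2\log f_t(Y_t)=t^{-2}\Cov(Z\mid Y_t)-t^{-1}I .
\end{equation}
The second is the relative de Bruijn identity \cite{verdu}. For laws with finite second moments and finite relative entropy,
\begin{equation}\label{eq:debruijn}
\KL{f}{\pi}=\KL{f_t}{\pi_t}+\frac12\int_0^t\|h_\tau\|^2\dd\tau .
\end{equation}
In particular $D(f)<\infty$. For the third, say that $\pi$ has log-Sobolev constant $\alpha$ if $\KL{g}{\pi}\le\frac\alpha2\E_g|\score(g/\pi)|^2$ for all smooth densities $g$. Then $\pi_t$ has log-Sobolev constant $\alpha+t$ \cite{chafai}.

\begin{lemma}[Admissible weightings]\label{lem:weights}\leavevmode
\begin{enumerate}
\item[(a)] If $\|\nabla^2V\|_{\mathrm{op}}\le\ell_0$ and $T\le1/(2\ell_0)$, one may take $\ell_t=\ell_0/(1-\ell_0t)\le2\ell_0$. If $V$ is also convex, one may take $\ell_t=\ell_0/(1+\ell_0t)$ for any $T$.
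\item[(b)] For $0\le b<1$, the weighting $w\propto t^b$ is admissible if $\bar\ell T\le\frac12\sqrt{1-b^2}$.
\item[(c)] For any $T$, the weighting $w\propto\ell_t\exp(-4\int_0^t\ell_\tau\dd\tau)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{remark}
The case $b=0$ averages score differences over a uniformly drawn variance. The case $b=\frac12$ averages differences of noise predictions. Both are admissible for $T=1/(5\ell_0)$. This much noise is not a small perturbation of the target: for $\pi=\N(0,I)$, the laws $\pi$ and $\pi_T$ become mutually singular as $d\to\infty$. For log-concave targets, (c) allows $w\propto(1+\ell_0t)^{-5}$ on an arbitrarily long range.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
(a) Suppose that a density $e^{-U}$ satisfies $0\prec c_1I\preceq\nabla^2U\preceq c_2I$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, its covariance lies between $I/c_2$ and $I/c_1$ (see \cite{chewipooladian}). Apply this to the law of $Z$ given $Y_t$ when $Z\sim\pi$. There $c_2=1/t+\ell_0$ and $c_1=1/t-\ell_0$, or $c_1=1/t$ in the convex case. Now use \eqref{eq:tweedie}.

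(b) By Cauchy--Schwarz, $(\int_0^t\ell u)^2\le\bar\ell^{\,2}\int_0^Tw^{-1}\cdot\int_0^Twu^2$, and $\int_0^Tw^{-1}=T^2/(1-b^2)$.

(c) In the variable $x=\int_0^t\ell$, the measure $w\dd t$ is proportional to $e^{-4x}\dd x$. The function $e^{-2x}\int_0^xu$ is the convolution of $e^{-2x}u$ with $e^{-2x}\mathbf 1_{x>0}$, which has $L^1$ norm $\frac12$. Young's convolution inequality gives \eqref{eq:hardy}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\textbf{Why should a step that only sees blurred densities decrease the unblurred relative entropy?} We show that the decrease is $D(f)$ plus a cross term, and that the cross term at one noise level is determined by the relative scores at lower levels. Theorem \ref{thm:identity} gives this identity, and Theorem \ref{thm:step} turns it into an inequality for one step. Theorem \ref{thm:critic} bounds the loss of the critic. Theorems \ref{thm:main} and \ref{thm:exp} sum over the steps, and Theorem \ref{thm:anneal} does so for a moving target.

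\subsection{Entropy dissipation}

\begin{theorem}[Comparison of noise levels]\label{thm:identity}
Let $f$ satisfy (A3). Let $\varphi_\tau(y)$ be continuous on $[0,T]\times\R^d$ and smooth for $\tau>0$, with $|\varphi_\tau(y)|+|\nabla\varphi_\tau(y)|\le C(1+|y|)$. Suppose that $\partial_\tau(\pi_\tau\varphi_\tau)=\frac12\Delta(\pi_\tau\varphi_\tau)$. Then for $0<t\le T$,
\begin{equation}\label{eq:identity}
\E[\varphi_0(Z)\mid Y_t]=\varphi_t(Y_t)+\int_0^t\E\big[(\nabla\varphi_\tau\cdot h_\tau)(Y_\tau)\mid Y_t\big]\dd\tau .
\end{equation}
In particular, the field $c_t(y)=\E[\nabla V(Z)\mid Y_t=y]-\nabla V_t(y)$ satisfies
\begin{equation}\label{eq:cross}
\|c_t\|\le\int_0^t\ell_\tau\|h_\tau\|\dd\tau,\qquad \int_0^Tw(t)\|c_t\|^2\dd t\le\frac14D(f).
\end{equation}
\end{theorem}

\begin{remark}
Bounding $c_t$ through the distance $|Z-Y_t|\approx\sqrt{td}$ would leave a bias that grows with the dimension. The bound \eqref{eq:cross} contains no dimension and vanishes at $f=\pi$. This is why the noise does not have to be sent to zero.
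\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
Fix $\chi\in C_c^\infty(\R^d)$ and put $\chi_\tau=P_{t-\tau}\chi$. For $0<\tau<t$,
\[
\partial_\tau f_\tau=\tfrac12\Delta f_\tau,\qquad
\partial_\tau\chi_\tau=-\tfrac12\Delta\chi_\tau,\qquad
\partial_\tau\varphi_\tau=\tfrac12\Delta\varphi_\tau+\score\pi_\tau\cdot\nabla\varphi_\tau .
\]
Dropping the subscript $\tau$, the product rule gives the pointwise identity
\[
\partial_\tau(\varphi\chi f)=-\chi f\,\nabla\varphi\cdot h+\tfrac12\nabla\cdot\big(\chi f\nabla\varphi+\varphi\chi\nabla f-\varphi f\nabla\chi\big).
\]
Fix $\eta>0$. On $[\eta,t]$, the functions $f_\tau$ and $\nabla f_\tau$ are bounded, while $\chi_\tau$ and $\nabla\chi_\tau$ have uniform Gaussian decay. Hence the divergence term contributes nothing when we integrate over $[\eta,t]\times\R^d$. By the Markov property of $Y$, the result is
\[
\E[\varphi_\eta(Y_\eta)\chi(Y_t)]-\E[\varphi_t(Y_t)\chi(Y_t)]
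=\int_\eta^t\E\big[(\nabla\varphi_\tau\cdot h_\tau)(Y_\tau)\,\chi(Y_t)\big]\dd\tau .
\]
Now let $\eta\to0$. Dominated convergence applies on the left because $\sup_{\tau\le t}|Y_\tau|$ is integrable. It applies on the right because $\E|\nabla\varphi_\tau\cdot h_\tau|(Y_\tau)\le C'\|h_\tau\|$, which is integrable in $\tau$ by \eqref{eq:debruijn}. Since $\chi$ is arbitrary, \eqref{eq:identity} follows.

Take $\varphi_\tau=\partial_iV_\tau$, so that $\pi_\tau\varphi_\tau=-\partial_i\pi_\tau$ solves the heat equation. The bound on $\nabla^2V$ and $\int\pi=1$ imply that $\pi$ is bounded. Thus $\nabla\pi$ is continuous with at most linear growth, and $\nabla V_\tau=-P_\tau\nabla\pi/P_\tau\pi$ is jointly continuous up to $\tau=0$. The growth condition then follows from (A1). Therefore
\[
c_t(Y_t)=\int_0^t\E\big[(\nabla^2V_\tau\,h_\tau)(Y_\tau)\mid Y_t\big]\dd\tau .
\]
The inequalities of Minkowski and Jensen give the first bound in \eqref{eq:cross}. The second is \eqref{eq:hardy} with $u_\tau=\|h_\tau\|$.
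\end{proof}

\begin{theorem}[One step dissipates entropy up to the loss]\label{thm:step}
Let $f$ satisfy (A3), and let $v=\int_0^TwP_te_t\dd t$. Suppose that $B,\beta\ge0$ satisfy
\begin{equation}\label{eq:hs}
\E|\nabla v(Z)|_{\mathrm{HS}}^2\le B\int_0^Tw(t)\|e_t\|^2\dd t+\beta,
\end{equation}
and that
\begin{equation}\label{eq:stepsize}
0<\gamma\le\min\Big\{\frac1{2\Lambda},\ \frac1{8(\ell_0+2B)}\Big\}.
\end{equation}
Then $f^+=(\mathrm{id}+\gamma v)_\#f$ satisfies (A3), and
\begin{equation}\label{eq:onestep}
\KL{f^+}{\pi}\le\KL{f}{\pi}-\frac\gamma8D(f)+3\gamma\Loss+\gamma^2\beta .
\end{equation}
Condition \eqref{eq:hs} holds with $\beta=0$ and $B=B_w:=\int_0^Tw(t)t^{-1}\dd t$ whenever $B_w<\infty$.
\end{theorem}

\begin{remark}
For $w\propto t^{1/2}$ one has $B_w=3/T$, so the time discretization causes no bias. Implementations often discard the levels below some $t_{\min}$. This amounts to setting $e_t=0$ there. By \eqref{eq:debruijn}, it adds at most $2\KL{f}{\pi}\sup_{t\le t_{\min}}w(t)$ to $\Loss$.
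\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:kernel}
\nabla P_te_t(x)=t^{-1}\E\big[e_t(x+W_t)W_t^\top\big].
\end{equation}
The coordinates of $W_t/\sqrt t$ are orthonormal in $L^2$. Bessel's inequality therefore yields
\begin{equation}\label{eq:bessel}
\E|\nabla P_te_t(Z)|_{\mathrm{HS}}^2\le t^{-1}\|e_t\|^2 .
\end{equation}
Cauchy--Schwarz in $t$ now proves the last assertion of the theorem.

The field $v$ is $C^1$ and $\Lambda$-Lipschitz. Since $\gamma\Lambda\le\frac12$, the map $\mathrm{id}+\gamma v$ is a diffeomorphism, and $f^+$ has a finite second moment. A change of variables gives
\[
\KL{f^+}{\pi}-\KL{f}{\pi}=\E\big[V(Z+\gamma v(Z))-V(Z)-\log\det(I+\gamma\nabla v(Z))\big].
\]
For $\|A\|_{\mathrm{op}}\le\frac12$ and $j\ge2$ we have $|\operatorname{tr}A^j|\le2^{2-j}|A|_{\mathrm{HS}}^2$. The power series of the logarithm then gives $|\log\det(I+A)-\operatorname{tr}A|\le|A|_{\mathrm{HS}}^2$. Writing $S=\E[\nabla\cdot v(Z)-\nabla V(Z)\cdot v(Z)]$, we obtain
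\begin{equation}\label{eq:taylor}
\big|\KL{f^+}{\pi}-\KL{f}{\pi}+\gamma S\big|\le\gamma^2\Big(\frac{\ell_0}2\E|v(Z)|^2+\E|\nabla v(Z)|_{\mathrm{HS}}^2\Big).
\end{equation}

We next compute $S$. By \eqref{eq:kernel}, \eqref{eq:tweedie} and the definition of $c_t$,
\begin{align*}
\E[\nabla\cdot P_te_t(Z)]&=t^{-1}\E[e_t(Y_t)\cdot W_t]=-\E[(e_t\cdot\score f_t)(Y_t)],\\
\E[\nabla V(Z)\cdot P_te_t(Z)]&=\E[\nabla V(Z)\cdot e_t(Y_t)]=\E[(e_t\cdot(\nabla V_t+c_t))(Y_t)].
\end{align*}
Put $r_t=e_t+h_t$ and $D=D(f)$. Since $h_t=\score f_t+\nabla V_t$,
\begin{equation}\label{eq:S}
S=\int_0^Tw(t)\,\E\big[\big((h_t-r_t)\cdot(h_t+c_t)\big)(Y_t)\big]\dd t .
\end{equation}
In the norm $(\int w\|\cdot\|^2)^{1/2}$, the fields $h$ and $r$ have sizes $\sqrt D$ and $\sqrt\Loss$. By \eqref{eq:cross}, the field $c$ has size at most $\frac12\sqrt D$. Cauchy--Schwarz and then Young's inequality give
\[
S\ge\tfrac12D-\tfrac32\sqrt{\Loss D}\ge\tfrac14D-\tfrac94\Loss .
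\]
Finally, $\E|v(Z)|^2\le\int w\|e_t\|^2\le2(D+\Loss)$. By \eqref{eq:hs} and \eqref{eq:stepsize}, the right side of \eqref{eq:taylor} is at most
\[
\gamma^2(\ell_0+2B)(D+\Loss)+\gamma^2\beta\le\tfrac\gamma8(D+\Loss)+\gamma^2\beta .
\]
Combining the last two displays proves \eqref{eq:onestep}.
\end{proof}

\subsection{Bounding the loss of the critic}

Theorem \ref{thm:step} needs a critic that is accurate and also keeps $\Lambda$ moderate. The two requirements are compatible however irregular $f$ is. Fix $\lambda\ge0$, set $R=\sqrt d+\lambda$, and let $\Pi$ be the projection onto the ball of radius $R$. Call a critic $s$ \emph{clipped} if $|s_t|\le R/\sqrt t$ everywhere.

\begin{theorem}[Clipped critics suffice]\label{thm:critic}
Suppose that the teacher is exact and $B_w<\infty$.
\begin{enumerate}
\item[(a)] Every clipped critic has $\Lambda\le\bar\ell+RB_w$.
\item[(b)] The clipped true score $s_t=t^{-1/2}\,\Pi(\sqrt t\,\score f_t)$ has $\Loss\le2B_we^{-\lambda^2/2}$.
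\item[(c)] Let $\mathcal S$ be a finite class of clipped critics. For $i\le n$, draw independently $t_i$ with density $w(t)/(tB_w)$, $Z_i\sim f$ and $\xi_i\sim\N(0,I)$. Let $\hat s$ minimize
$\sum_i|\sqrt{t_i}\,s_{t_i}(Z_i+\sqrt{t_i}\,\xi_i)+\Pi\xi_i|^2$
over $\mathcal S$. Then, for a universal constant $C$, with probability at least $1-p$,
\[
\Loss(\hat s)\le C\Big(\min_{s\in\mathcal S}\Loss(s)+B_we^{-\lambda^2/2}+\frac{B_wR^2\log(2|\mathcal S|/p)}n\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:kernel}, $\Lip(P_ts_t)\le R/t$. Also $\Lip(P_t\nabla V_t)\le\ell_t$.

(b) Let $\xi=W_t/\sqrt t$. Gaussian concentration gives $\mathbb P(|\xi|>R+u)\le e^{-(\lambda+u)^2/2}$ for $u\ge0$, so
\begin{equation}\label{eq:tail}
\E(|\xi|-R)_+^2\le2e^{-\lambda^2/2}.
\end{equation}
By \eqref{eq:tweedie}, $\sqrt t\,\score f_t(Y_t)=-\E[\xi\mid Y_t]$. The function $(|\cdot|-R)_+^2$ is convex, so Jensen's inequality bounds $t\|s_t-\score f_t\|^2$ by the left side of \eqref{eq:tail}.

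(c) For one draw $(t,Z,\xi)$, put $Y=Z+\sqrt t\,\xi$ and
\[
g_s=-\sqrt t\,s_t(Y),\qquad g^*=\E[\xi\mid t,Y],\qquad \bar g=\E[\Pi\xi\mid t,Y].
\]
Then $\Loss(s)=B_w\E|g_s-g^*|^2$, and $\E|\bar g-g^*|^2\le2e^{-\lambda^2/2}$ by \eqref{eq:tail}. The variable $U_s=|g_s-\Pi\xi|^2-|\bar g-\Pi\xi|^2$ has mean $\bar U_s=\E|g_s-\bar g|^2$. It satisfies $|U_s|\le4R|g_s-\bar g|\le8R^2$, and hence $\E U_s^2\le16R^2\bar U_s$. Let $\zeta=R^2\log(2|\mathcal S|/p)/n$. By Bernstein's inequality and a union bound, with probability at least $1-p$ the sample mean of every $U_s$ is within $\frac12\bar U_s+C'\zeta$ of $\bar U_s$. On this event $\bar U_{\hat s}\le3\min_s\bar U_s+4C'\zeta$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Global convergence}

The next theorem is our main result. It holds for each realization of the critics, so they may be random and may depend on the past.

\begin{theorem}\label{thm:main}
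Assume (A1)--(A3) and $B_w<\infty$. Run \eqref{eq:dmd} with steps $\gamma_k$ that satisfy \eqref{eq:stepsize} for $\Lambda=\Lambda_k$ and $B=B_w$. Then for every $K$,
\begin{equation}\label{eq:main}
\KL{f^K}{\pi}+\frac18\sum_{k<K}\gamma_kD(f^k)\le\KL{f^0}{\pi}+3\sum_{k<K}\gamma_k\Loss_k .
\end{equation}
\begin{enumerate}
\item[(a)] If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k\Loss_k<\infty$, then $f^k\to\pi$ weakly.
\item[(b)] If $\pi$ has log-Sobolev constant $\alpha$ and $\gamma_k=\gamma$, then
\[
\frac1K\sum_{k<K}J(f^k)\le(\alpha+T)\Big(\frac{4\KL{f^0}{\pi}}{\gamma K}+\frac{12}K\sum_{k<K}\Loss_k\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
As in the noiseless analysis of \cite{ish}, an error made at one step is never amplified by later steps. The hypotheses of (a) can be met for every target satisfying (A1). Take the exact teacher and the clipped true score with $\lambda_k=2\sqrt{\log(k+2)}$. Theorem \ref{thm:critic} then gives $\Loss_k\le2B_w(k+2)^{-2}$ and allows $\gamma_k\asymp1/\sqrt{\log(k+2)}$. Thus, with an admissible weighting, the algorithm eventually recovers every mode with its correct mass.
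\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Summing \eqref{eq:onestep} with $\beta=0$ gives \eqref{eq:main}. The log-Sobolev inequality for $\pi_t$ gives $J\le\frac12(\alpha+T)D$, and (b) follows.

For (a), inequality \eqref{eq:main} shows that $\KL{f^k}{\pi}$ is bounded, so the iterates are tight. It also shows that $\sum_k\gamma_ka_k<\infty$, where $a_k=2D(f^k)+2\Loss_k$. Let $\rho_k$ be the bounded-Lipschitz distance from $f^k$ to $\pi$, and fix $\eta>0$.

We claim that there is $c>0$ such that $D(f^k)\ge c$ whenever $\rho_k\ge\eta$. Otherwise some sequence of iterates has $D\to0$ and converges weakly to a law $g\ne\pi$. Along a further subsequence, $\|h_t\|\to0$ for some $t>0$. The blurred densities and their gradients converge pointwise to $g_t$ and $\nabla g_t$. Fatou's lemma gives $\int g_t|\score(g_t/\pi_t)|^2=0$. Hence $g_t=\pi_t$, and comparing characteristic functions gives $g=\pi$, a contradiction.

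Since $\sum_k\gamma_k=\infty$, the claim implies that $\rho_k<\eta$ infinitely often. Moreover,
\[
|\rho_{k+1}-\rho_k|\le\gamma_k\,\E_{f^k}|v^k|\le\gamma_k\sqrt{a_k}.
\]
The right side tends to zero because the steps are bounded. When $\rho_k\ge\eta$ it is at most $\gamma_ka_k/\sqrt{2c}$. Let $j\le K$ be the last index with $\rho_j<\eta$. Then
\[
\rho_K\le\eta+\gamma_j\sqrt{a_j}+\frac1{\sqrt{2c}}\sum_{k>j}\gamma_ka_k .
\]
As $K\to\infty$ we have $j\to\infty$, so $\limsup_K\rho_K\le\eta$. Since $\eta$ is arbitrary, (a) follows.
\end{proof}

A weighting that does not vanish at $t=0$ also controls the finest scales of $f$. This gives an exponential rate for the last iterate.

\begin{theorem}\label{thm:exp}
Assume (A1) and (A3), and let $w=1/T$ with $\bar\ell T\le\frac12$. Suppose that $\pi$ has log-Sobolev constant $\alpha$ and that every $e_t^k$ is $\Lambda$-Lipschitz. Fix $\theta\in(0,1/e]$, and use a constant step that satisfies \eqref{eq:stepsize} with $B=\frac2T\log\frac1\theta$. Then, with $\bar\alpha=\alpha+2T$,
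\[
\KL{f^K}{\pi}\le e^{-\gamma K/(4\bar\alpha)}\KL{f^0}{\pi}+12\bar\alpha\max_{k<K}\Loss_k+\frac{2\bar\alpha\theta^2d}\gamma .
\]
\end{theorem}

\begin{remark}
The parameter $\theta$ affects the algorithm only through a logarithm in the step size. With $T=1/(4\ell_0)$, a total of $\widetilde O(\bar\alpha(\Lambda+\ell_0))$ steps therefore gives relative entropy at most $\varepsilon+12\bar\alpha\max_k\Loss_k$. The dimension, $1/\varepsilon$ and the initial entropy enter only through the hidden logarithms.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
The weighting is admissible by Lemma \ref{lem:weights}(b). Split the integral defining $\nabla v$ at $t=\theta T$. Below this level use $|\nabla P_te_t|_{\mathrm{HS}}\le\Lambda\sqrt d$, and above it use \eqref{eq:bessel}. This proves \eqref{eq:hs} with the stated $B$ and with $\beta=2\theta^2\Lambda^2d$. Since $\gamma\Lambda\le\frac12$, we have $\gamma^2\beta\le\theta^2d/2$.

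By \eqref{eq:debruijn} and the log-Sobolev inequality for $\pi_t$,
\[
\KL{f}{\pi}\le\frac{\alpha+T}2\|h_t\|^2+\frac T2D(f),\qquad 0<t\le T .
\]
Averaging over $t$ gives $\KL{f}{\pi}\le\bar\alpha D(f)/2$. Hence \eqref{eq:onestep} implies
\[
\KL{f^{k+1}}{\pi}\le\Big(1-\frac\gamma{4\bar\alpha}\Big)\KL{f^k}{\pi}+3\gamma\Loss_k+\frac{\theta^2d}2 .
\]
The factor in parentheses is positive because $\gamma\le T/32$. Summing the geometric series proves the theorem.
\end{proof}

\subsection{Annealed dynamics}

For multimodal data the log-Sobolev constant can be exponentially large. We remove it by letting the target grow out of a Gaussian. Let $\mu$ be any distribution on the closed unit ball, let $\delta\in(0,1]$, and define
\[
\pi^a=\operatorname{law}(aX+\sqrt\delta\,\xi),\qquad X\sim\mu,\quad \xi\sim\N(0,I),\quad 0\le a\le1 ,
\]
with $X$ and $\xi$ independent. Thus $\pi^0=\N(0,\delta I)$, and $\pi^1=\mu_\delta$ is the usual early-stopped target of a diffusion model. No new teacher is needed, because for $a>0$,
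\[
\score\pi^a_t(y)=a^{-1}(\score\mu_{(\delta+t)/a^2})(y/a).
\]

\begin{theorem}\label{thm:anneal}
Let $w\propto t^{1/2}$ on $(0,\delta^2/3]$ and $f^0=\pi^0$. For $k=0,\dots,K-1$, take one step of \eqref{eq:dmd} toward the target $\pi^{(k+1)/K}$, and let $\Loss_k$ be the loss for that target. Suppose that $\Lambda_k\le\Lambda$ and that the step is a constant $\gamma\le\min\{1/(2\Lambda),\delta^2/152\}$. If $\varepsilon\in(0,1]$ and $\gamma K\ge288d/\varepsilon$, then
\[
\KL{f^K}{\mu_\delta}\le\varepsilon+5\gamma\sum_{k<K}\Loss_k .
\]
In particular, with the exact teacher and the clipped true score, $K=\widetilde O(d^{3/2}/(\delta^2\varepsilon))$ steps give $\KL{f^K}{\mu_\delta}\le2\varepsilon$.
\end{theorem}

When $\gamma K\asymp d/\varepsilon$, an average loss of order $\varepsilon^2/d$ suffices for accuracy of order $\varepsilon$. By Theorem \ref{thm:critic}(c), polynomially many generator samples per step achieve this, provided that the critic class contains an approximation of that quality and $\log|\mathcal S|$ is polynomial.

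\begin{proof}
Write $\sigma^2=\delta+t$. Conditioning on $y$ will refer to the law of $X$ given $aX+\sigma\xi=y$. We have
\[
-\nabla^2\log\pi^a_t(y)=\sigma^{-2}I-a^2\sigma^{-4}\Cov(X\mid y),
\]
so every $\pi^a$ satisfies (A1) with the constant $\ell_t=\ell:=\delta^{-2}$. Since $\ell T=\frac13$, the weighting is admissible by Lemma \ref{lem:weights}(b). Also $B_w=9/\delta^2$, so \eqref{eq:stepsize} holds.

\emph{Derivatives along the path.} Let $\varphi_t=\partial_a\log\pi^a_t$, $m_t(y)=\E[X\mid y]$ and $q=(y-aX)\cdot X$. Then $|m_t|\le1$ and $|q|\le1+|y|$. Differentiating under the integral gives $\varphi_t=\sigma^{-2}\E[q\mid y]$ and
\begin{align}
|\nabla\varphi_t|&=\big|\sigma^{-2}m_t+a\sigma^{-4}\Cov(q,X\mid y)\big|\le2\ell(1+|y|),\label{eq:gradphi}\\
\partial_a\varphi_t&=-\sigma^{-2}\E[|X|^2\mid y]+\sigma^{-4}\Var(q\mid y)\le\ell(1+|y|)^2 .\label{eq:second}
\end{align}
The function $\pi^a_t\varphi_t=\partial_a\pi^a_t=-\nabla\cdot(\pi^a_tm_t)$ solves the heat equation in $t$. Hence Theorem \ref{thm:identity} applies to $\varphi$.

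\emph{Moments.} Let $H_k=\KL{f^k}{\pi^{k/K}}$ and $Z\sim f^k$. The Donsker--Varadhan inequality gives
\[
\tfrac18\E|Z|^2\le H_k+\log\E e^{(1+|\xi|^2)/4}=H_k+\tfrac14+\tfrac d2\log2 .
\]
So $\E|Z|^2\le8H_k+5d$, and for $0\le t\le T$,
\[
\E(1+|Y_t|)^2\le M^2:=16(H_k+d).
\]

\emph{The cost of moving the target.} Take $a=(k+1)/K$, and compute $h_t$ and $D$ for the pair $(f^k,\pi^a)$. This pair satisfies (A3) by induction, because $\log(\pi^a/\pi^{k/K})$ grows at most linearly. Integration by parts gives
\[
\E\varphi_t(Y_t)=-\E\big[(\nabla\cdot m_t+m_t\cdot\score\pi^a_t)(Y_t)\big]=\E[(m_t\cdot h_t)(Y_t)].
\]
Taking expectations in \eqref{eq:identity} and using \eqref{eq:gradphi}, we find
\[
|\E\varphi_0(Z)|\le\|h_t\|+2M\int_0^t\ell\|h_\tau\|\dd\tau .
\]
Averaging against $w$ and using \eqref{eq:hardy} gives $|\E\varphi_0(Z)|\le(1+M)\sqrt D\le2M\sqrt D$. Taylor's formula in $a$ and \eqref{eq:second} then yield
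\[
\KL{f^k}{\pi^a}-H_k=\E\big[\log\pi^{a-1/K}(Z)-\log\pi^a(Z)\big]\le\frac{2M\sqrt D}K+\frac{\ell M^2}{2K^2}.
\]

\emph{Summation.} Add \eqref{eq:onestep} to the last inequality. Since $2M\sqrt D/K-\gamma D/8\le8M^2/(\gamma K^2)$ and $\ell/2\le1/\gamma$,
\[
H_{k+1}\le H_k+\frac{9M^2}{\gamma K^2}+3\gamma\Loss_k\le H_k+\frac\varepsilon{2dK}(H_k+d)+3\gamma\Loss_k .
\]
As $H_0=0$, it follows that $H_K+d\le e^{\varepsilon/(2d)}(d+3\gamma\sum_k\Loss_k)$. The first claim follows from $d(e^{\varepsilon/(2d)}-1)\le\varepsilon$ and $3e^{1/2}<5$.

For the clipped true score, Theorem \ref{thm:critic} gives $\Lambda\le(1+9R)/\delta^2$ and $\Loss_k\le18\delta^{-2}e^{-\lambda^2/2}$. Take $\gamma=\delta^2/(152R)$ and $K=\lceil288d/(\gamma\varepsilon)\rceil$. The loss term is then at most $\varepsilon$ for a choice of $\lambda$ with $\lambda^2=O(\log(2d/(\delta\varepsilon)))$.
\end{proof}

\section{Examples}\label{sec:ex}

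Both examples are analytic and use exact scores, so $e_t=-h_t$. In this section $w$ is any bounded weighting with $B_w<\infty$, admissible or not.

\subsection{Gaussian target}\label{ex:gauss}

Let $\pi=\N(0,1)$ and $f=\N(0,\eta)$ with $0\le\eta<1$. Then
\[
v(x)=x\int_0^Tw(t)\Big(\frac1{\eta+t}-\frac1{1+t}\Big)\dd t,\qquad \E|v(Z)|^2\le\eta B_w^2 .
\]
As $\eta\to0$, the gradient of $J$ vanishes while $J$ stays bounded away from zero, and the point mass at the origin is stationary. So $J$ satisfies no Polyak--\L{}ojasiewicz inequality even for this target, and the finite entropy in (A3) cannot be dropped from Theorem \ref{thm:main}(a).

On the other hand, a Gaussian target needs no restriction on the noise. If $\pi$ is Gaussian with precision matrix $A$, then \eqref{eq:tweedie} gives $c_t=tAh_t$ for every $f$. By \eqref{eq:S}, the dissipation satisfies $S\ge D(f)$ for every weighting.

\subsection{Oscillating target}

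For a target with fine structure, too much noise reverses the sign of the dissipation.

\begin{theorem}\label{thm:sharp}
On $\R$, let
\[\pi\propto e^{-x^2/2-\cos Nx},\qquad f\propto e^{-(x-1)^2/2-\cos Nx}\big(1+\tfrac12\sin Nx\big).
\]
Then (A1) and (A3) hold. If $N$ is large enough in terms of $w$, every sufficiently small step with exact scores increases $\KL{f}{\pi}$.
\end{theorem}

Consequently, for $w\propto t^b$ with $0<b<1$, the requirement $\bar\ell T\le\mathrm{const}$ for Theorem \ref{thm:step} is optimal up to the value of the constant. This concerns the entropy inequality only, and does not show that convergence fails.

\begin{proof}
Constants below do not depend on $N$. The densities $\pi$ and $f$ are within constant factors of $\N(0,1)$ and $\N(1,1)$, which gives (A3). Their posteriors given $Y_t=y$ are likewise within constant factors of the Gaussian posteriors. By \eqref{eq:tweedie}, both blurred scores are bounded by $C(t^{-1/2}+1+|y|)$, and their derivatives are bounded by $C/t$. Together with Lemma \ref{lem:weights}(a) for small $t$, this proves (A1). It also gives $|v(x)|\le C(1+|x|)$ and $|v'|\le CB_w$.

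As $N\to\infty$, the two laws converge weakly to the two Gaussians, so $h_t(y)\to1/(1+t)$ pointwise. By dominated convergence, $\E|v(Z)+c_w|^2\to0$, where $c_w=\int w(t)(1+t)^{-1}\dd t>0$. Averaging over a period gives
\[
\E\sin NZ\to c_*:=\frac{\int_{\mathbb S^1}e^{-\cos u}\sin^2u\dd u}{2\int_{\mathbb S^1}e^{-\cos u}\dd u}>0 .
\]
Since $V'(x)=x-N\sin Nx$,
\[
\frac SN=\frac1N\E\big[v'(Z)-Zv(Z)\big]+\E[v(Z)\sin NZ]\to-c_wc_*<0 .
\]
The expansion \eqref{eq:taylor} does not use admissibility, and it shows that the relative entropy increases for small $\gamma$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For an unconstrained generator and an admissible weighting, distribution matching dissipates the unblurred relative entropy, up to the loss of the critic on the generator's own samples. This yields global convergence for smooth targets, explicit rates under a log-Sobolev inequality, and a polynomial number of steps for arbitrary blurred data of bounded support under annealing. Two questions remain open. One is whether convergence persists for non-Gaussian targets when high noise levels dominate; by Theorem \ref{thm:sharp}, the unblurred entropy is then no longer monotone. The other is how the guarantees change when the step is projected onto a parametric family of generators.

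\end{document}
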